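# On the persistent order of interpolation variants of Newton's method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear systems; Newton's method; Quadrature rules; Convergence order; Triangular maps

**Abstract.** The quadrature variants of Newton's method are known to exceed order three at solutions where the second derivatives vanish. We ask which orders can hold for every right-hand side $b$ of a system $F(x)=b$. The question is answered for real analytic systems in $n$ unknowns with nonsingular Jacobian, and for all rules with positive weights and degree of exactness $r\ge2$. On systems that cannot be made unit triangular by linear changes of equations and unknowns, the orders that occur are exactly $3,4,\dots,\min\{n,r\}+2$. If the order exceeds $r+2$, then the system is polynomial and triangular, and one step solves it from any starting point. For every other system the order is $\min\{\nu,r+2\}$, where $\nu$ is an explicit invariant that does not depend on the rule.

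## 1. Introduction

A classical way of accelerating Newton's method is to replace the Jacobian matrix by an average of Jacobians along the Newton step. Weerakoon and Fernando [1] obtained order three for scalar equations with the trapezoidal rule. Frontini and Sormani treated general rules, for one equation in [2] and for systems in [3].

Cordero and Torregrosa [4] proved that a sufficiently accurate rule gives order at least $2d+1$ when the derivatives of $F$ of orders $2,\dots,d$ vanish at the solution. Higher orders can also be reached by changing the method, as Graça and Lima [5] do for scalar equations. The recent upper bounds of Castro Marín [6] concern the order that a method guarantees on a whole class of problems, and do not limit its order on a particular system.

The gain found in [4] depends on the right-hand side. If $F''$ vanishes at the solutions of $F(x)=b$ for every $b$, then $F$ is affine. It is therefore natural to ask: *can a nonlinear system have order greater than three for every right-hand side, and how large can this order be?* We have not found this question in the literature.

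Throughout, $D\subseteq\mathbb R^n$ is open and connected, and $F:D\to\mathbb R^n$ is *regular*, meaning that it is real analytic and its Jacobian $J(x)$ is nonsingular on $D$. A *rule* has weights $A_1,\dots,A_m>0$ with sum one, knots $\tau_h\in[0,1]$ and moments $\mu_i=\sum_hA_h\tau_h^i$. Its *degree of exactness* $r$ is the largest integer such that $\mu_i=1/(i+1)$ for all $i\le r$. The associated iteration function for $F(x)=b$ is

$$G_b(x)=x+\Big[\sum_{h=1}^mA_hJ(x+\tau_hw)\Big]^{-1}(b-F(x)),\qquad w=J(x)^{-1}(b-F(x)).\tag{1}$$

The order of convergence at $\alpha\in D$ is the order of vanishing of $G_{F(\alpha)}(x)-\alpha$ at $x=\alpha$. We call its minimum over $\alpha\in D$ the *persistent order* $p(F)$. By analyticity, it is the exact order at almost every $\alpha$.

We call $F$ *triangular* if there are constant invertible matrices $P,Q$ such that $PJ(x)Q$ is unit lower triangular for all $x\in D$. After linear changes, the equations then have locally the form $x_i+\varphi_i(x_1,\dots,x_{i-1})=b_i$, and can be solved by substitution.

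In this paper we determine $p(F)$ for every regular $F$ and every rule with $r\ge2$. In particular, the largest persistent order on a nontriangular system is exactly $\min\{n,r\}+2$. Thus the familiar order three is the case $n=1$ of a barrier that grows with the dimension. For instance, Simpson's rule has persistent order four on

$$F(x_1,x_2)=\big(x_1\cos(x_2/x_1),\ x_1\sin(x_2/x_1)\big),\qquad x_1>0,$$

although $F''$ vanishes nowhere.

Several algebraic notions behind the proofs are classical. The first order condition is the identity $v(vv)=0$ of Jacobi–Jordan algebras [7]. When all our order conditions hold, $F$, normalized at any point, is a quasi-translation in the sense of Gordan and Noether [8,9], that is, a map $\mathrm{id}+H$ with inverse $\mathrm{id}-H$. Quasi-translations need not be triangular [9, Example 4.3], so it matters that the property holds at every point. The passage from vanishing products of Jacobians to triangular form appears in [10,11]. To reach it we use the theorems of Cartan and Lie.

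**Theorem 1** (See [12, §§4.1, 4.3]). *A Lie algebra of complex matrices in which $\operatorname{tr}(XY)=0$ for all $X,Y$ is solvable. A solvable Lie algebra of complex matrices is simultaneously triangularizable.*

Section 2 contains the convergence analysis, and Section 3 applies it to specific methods and systems.

## 2. Description and convergence analysis of the methods

For $k\ge2$, consider the symmetric $k$-linear map $\Gamma_k=J(x)^{-1}F^{(k)}(x)$. Writing $v^i$ for $i$ copies of $v\in\mathbb R^n$, we define

$$a_j=\Gamma_j(v^j),\qquad M_i=\Gamma_{i+1}(v^i,\cdot),\qquad t_{ij}=M_ia_j\qquad(i\ge1,\ j\ge2).\tag{2}$$

A *bracket* is an expression

$$[i;j_1,\dots,j_k]=\Gamma_{i+k}(v^i,a_{j_1},\dots,a_{j_k}),\qquad i\ge0,\ k\ge2,$$

and $k$ is its length. These functions of $(x,v)$ play the role of Butcher's elementary differentials [13]. Their *degree* is their degree in $v$, so $t_{ij}$ has degree $i+j$. Equalities between them are meant identically on $D\times\mathbb R^n$. The invariant that governs the order is

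$$\nu=\nu(F)=\min\{i+j:\ t_{ij}\not\equiv0\}\in\{3,4,\dots,\infty\}.$$

Let $\nabla_u$ denote the derivative with respect to $x$ in the direction $u$, and let a prime denote $\nabla_v$. Differentiating $J^{-1}F^{(k)}$ gives

$$\nabla_u\Gamma_k=\Gamma_{k+1}(u,\cdot)-\Gamma_2(u,\Gamma_k(\cdot)),\tag{3}$$

and hence

$$a_j'=a_{j+1}-t_{1j},\qquad t_{ij}'=t_{i+1,j}+t_{i,j+1}-M_1t_{ij}-M_it_{1j}.\tag{4}$$

Let $\mathrm d$ denote the Jacobian matrix with respect to $v$. Then

$$\mathrm da_j=jM_{j-1},\qquad \mathrm dt_{ij}=i\,\Gamma_{i+1}(v^{i-1},a_j,\cdot)+jM_iM_{j-1}.\tag{5}$$

Consequently, the derivations $\delta_l\Phi=(\mathrm d\Phi)a_l$, $l\ge2$, satisfy

$$\delta_la_j=j\,t_{j-1,l},\qquad \delta_lt_{ij}=i\,[i-1;j,l]+jM_it_{j-1,l}.\tag{6}$$

We begin by expanding the error about the current iterate.

**Lemma 1.** *The persistent order is the least degree of a homogeneous part, not identically zero, of*

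$$R(x,v)=\sum_{j\ge2}\frac{1-j\mu_{j-1}}{j!}\,a_j-\sum_{i\ge1,\,j\ge2}\frac{i\mu_i}{i!\,j!}\,t_{ij}-S,\tag{7}$$

*where each homogeneous part of $S$ is a linear combination of brackets. If $R=0$, then $p(F)=\infty$.*

**Proof.** The function $E(x,\alpha)=G_{F(\alpha)}(x)-\alpha$ is analytic near the diagonal of $D\times D$. The fields $\partial/\partial x_l+\partial/\partial\alpha_l$ are tangent to the diagonal. So $p(F)\ge p$ if and only if all partial derivatives of $E$ of order less than $p$ vanish there. For the same reason, this is equivalent to $E(x,x+v)=O(\|v\|^p)$ for every $x$.

For $\alpha=x+v$, the Newton step in (1) is $w=v+H$, with $H=\sum_{j\ge2}a_j/j!$. Put

$$L=J(x)^{-1}\sum_hA_hJ(x+\tau_hw)=I+\sum_{i\ge1}\frac{\mu_i}{i!}\Gamma_{i+1}(w^i,\cdot).$$

Then $E(x,x+v)=L^{-1}R$ with $R=w-Lv$, and $L=I+O(\|v\|)$. Finally, $\Gamma_{i+1}((v+H)^i,v)$ equals $a_{i+1}+iM_iH$ plus a series of brackets, which gives (7). $\square$

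The next lemma contains the dimension bound.

**Lemma 2.** *Let $F$ be regular.*

(a) *Every bracket of degree at most $\nu$ vanishes.*

(b) *If $\nu<\infty$, then $t_{i,\nu-i}=(-1)^{i-1}t_{1,\nu-1}\not\equiv0$ for $1\le i\le\nu-2$.*

(c) *If $\nu<\infty$, then $\nu\le n+2$.*

(d) *If $\nu\ge4$, then $\det J$ is constant.*

**Proof.** (a) We use induction on the length. Let $[i;j_1,\dots,j_k,l]$, $k\ge1$, have degree at most $\nu$. The expression $\Gamma_{i+1+k}(v^{i+1},a_{j_1},\dots,a_{j_k})$ has degree less than $\nu$. It vanishes, by the definition of $\nu$ if $k=1$ and by induction otherwise. Applying $\delta_l$ to it gives $(i+1)[i;j_1,\dots,j_k,l]$ plus terms containing some $t_{j_s-1,l}$. Those terms vanish because $j_s-1+l<\nu$.

(b) For $i+j=\nu-1$, formula (4) reduces to $t_{i+1,j}+t_{i,j+1}=0$. This gives the signs, and some $t_{i,\nu-i}$ is nonzero by definition.

(c) Choose $(x,v)$ with $t_{1,\nu-1}\ne0$. Suppose that $c_2a_2+\dots+c_ja_j=0$ at this point, with $j\le\nu-1$ and $c_j\ne0$. Applying $M_{\nu-j}$ gives $c_jt_{\nu-j,j}=0$, contrary to (b). Hence $a_2,\dots,a_{\nu-1}$ are $\nu-2$ independent vectors of $\mathbb R^n$.

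(d) From $t_{12}=0$ and (5) we get $\Gamma_2(\Gamma_2(v,v),\cdot)=-2\,\Gamma_2(v,\cdot)^2$. Replacing $v$ by $a_2$ gives $\Gamma_2([0;2,2],\cdot)=-8M_1^4$. By (a), $M_1$ is nilpotent, so $(\log|\det J|)'=\operatorname{tr}M_1=0$. $\square$

From now on we write

$$q=r+2,\qquad \varepsilon=1-q\mu_{q-1}\ne0.$$

**Lemma 3.** *Let $r\ge1$ and $s=\min\{\nu,q\}$. The homogeneous parts of $R$ of degree less than $s$ vanish, and the part $R_s$ of degree $s$ satisfies*

$$s!\,R_s=(1-s\mu_{s-1})\,a_s+C_s\,t_{1,s-1},\qquad 
C_s=\begin{cases}s-2,&s\text{ even},\\[2pt] -\dfrac{s(s-1)}{s+1},&s\text{ odd}.\end{cases}\tag{8}$$

**Proof.** In (7), the coefficient of $a_j$ is zero for $j<q$, and $t_{ij}=0$ for $i+j<\nu$. By Lemma 2(a), $S$ contributes nothing up to degree $s$. For $i\le s-2$ we have $\mu_i=1/(i+1)$ and $t_{i,s-i}=(-1)^{i-1}t_{1,s-1}$, both sides being zero if $s<\nu$. The coefficient of $t_{1,s-1}$ in $s!R_s$ is therefore

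$$\sum_{i=1}^{s-2}(-1)^i\binom si\frac{i}{i+1}.$$

The same sum over $0\le i\le s$ equals $-1/(s+1)$. Removing its last two terms, $(-1)^{s-1}(s-1)$ and $(-1)^ss/(s+1)$, leaves $C_s$. $\square$

Note that $C_s\ne0$ for all $s\ge3$. Hence $R_s$ vanishes identically if and only if

$$\nu\ge q\quad\text{and}\quad a_q=\kappa\,t_{1,q-1},\qquad\text{where }\kappa=-C_q/\varepsilon\ne0.\tag{9}$$

We now show that this single cancellation removes the entire error.

**Lemma 4.** *Let $r\ge2$ and assume (9). Then $F$ is a polynomial map of degree at most $q$, $t_{ij}=0$ whenever $i+j\ne q$, and all brackets vanish. In particular, $R=0$.*

**Proof.** Put $T=t_{1,q-1}$, $Z=M_1T$ and $\sigma=(-1)^{q-1}$. We have $t_{i,q-i}=(-1)^{i-1}T$, and so $t_{q-2,2}=\sigma T$. Since $\nu\ge q\ge4$, also $t_{12}=t_{1,q-2}=0$.

*Step 1: $Z=0$ and $\delta_2T=0$.* Applying $\delta_{q-1}$ to $t_{12}=0$ gives $[0;2,q-1]=-2Z$. Then (6) yields

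$$\delta_2T=\big((q-1)\sigma-2\big)Z.\tag{10}$$

Applying $\nabla_u$ to $t_{1,q-2}=0$ and using (3), we find

$$\Gamma_3(u,v,a_{q-2})+M_1M_{q-2}u-M_1\Gamma_2(u,a_{q-2})=0.$$

Take $u=a_2$. The last term vanishes by Lemma 2(a), so $[1;2,q-2]=-\sigma Z$. By (6),

$$\delta_{q-2}\,t_{22}=-2\sigma Z.\tag{11}$$

If $q\ge5$, then $t_{22}=0$ and hence $Z=0$. If $q=4$, then $t_{22}=-T$, and (10) and (11) read $\delta_2T=-5Z$ and $\delta_2T=-2Z$. Again $Z=0$. In both cases (10) gives $\delta_2T=0$.

*Step 2: degree $q+1$.* Let $y_i=t_{i,q+1-i}$ for $1\le i\le q-1$. By (9), (6) and Step 1,

$$y_1=\kappa Z=0,\qquad q\,y_{q-1}=\delta_2a_q=\kappa\,\delta_2T=0.$$

For $i+j=q$, each of the last two terms of (4) is $0$ or $\pm Z$. Thus $y_{i+1}+y_i=(-1)^{i-1}T'$, and by induction $y_i=(-1)^i(i-1)T'$. The case $i=q-1$ forces $T'=0$. So every $y_i$ vanishes, and

$$a_{q+1}=a_q'+t_{1q}=\kappa T'=0.$$

Therefore $F^{(q+1)}=0$.

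*Step 3: higher degrees.* Let $s\ge q+1$, and suppose that $t_{ij}=0$ for $q<i+j\le s$. For $i+j=s$, formula (4) gives

$$t_{i+1,j}=-t_{i,j+1}+M_it_{1j}.$$

The last term is zero unless $j=q-1$, when it equals $\kappa^{-1}t_{i,j+1}$. So $t_{i+1,j}$ is always a multiple of $t_{i,j+1}$. Since $t_{1s}=M_1a_s=0$, all $t_{ij}$ of degree $s+1$ vanish.

*Step 4: brackets.* Every $t_{ij}$ is now a constant multiple of $a_q$. Moreover $M_ia_q=0$ and $\delta_la_q=q\,t_{q-1,l}=0$ for all $i\ge1$ and $l\ge2$. The second formula of (6) then shows that all brackets of length two vanish. If those of length $k$ vanish, apply $\delta_l$ to $[i+1;j_1,\dots,j_k]=0$. The result is $(i+1)[i;j_1,\dots,j_k,l]$ plus a combination of brackets of length $k$. So those of length $k+1$ vanish too.

Only the part of degree $q$ remains in (7), and it is zero by (8) and (9). $\square$

To obtain triangularity we need a fact about matrices. Its proof uses the standard embedding of a Lie triple system in a Lie algebra [14].

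**Lemma 5.** *Let $\mathcal M$ be a linear space of real $n\times n$ matrices of trace zero, and let $\mathcal A=I+\mathcal M$. Let $\mathcal S$ be a set of real unipotent matrices such that $g\mathcal Ag\subseteq\mathcal A$ for every $g\in\mathcal S$. Then all matrices of $\mathcal S$ are unit lower triangular in a common real basis.*

**Proof.** Put $\rho_X(B)=XB+BX$. Let $\mathcal T$ be the linear space of those $X$ for which $\rho_X$ maps $\mathbb RI+\mathcal M$ into $\mathcal M$. Since $[\rho_X,[\rho_Y,\rho_U]]=\rho_{[X,[Y,U]]}$, the space $\mathcal T$ is closed under double commutators. For $X,Y\in\mathcal T$ we have $2(XY+YX)=\rho_X\rho_Y(I)\in\mathcal M$, so $\operatorname{tr}(XY)=0$.

Let $g\in\mathcal S$ and $B\in\mathcal A$. The matrix $e^{t\log g}Be^{t\log g}$ is polynomial in $t$. It lies in $\mathcal A$ for every positive integer $t$, hence for every real $t$. Differentiation at $t=0$ shows that $\log g\in\mathcal T$.

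Let $\mathfrak h$ be the complex span of the block matrices $\operatorname{diag}(X,-X)$ and $\operatorname{diag}([X,Y],[X,Y])$, with $X,Y\in\mathcal T$. It is a Lie algebra, by the closure of $\mathcal T$ and the Jacobi identity. The product of any two of these matrices has trace zero. For two of the first kind this was shown above, and for a mixed pair the two blocks cancel. For two of the second kind,

$$\operatorname{tr}([X,Y][U,V])=\operatorname{tr}(X[Y,[U,V]])=0.$$

By Theorem 1, $\mathfrak h$ is solvable. Its projection on the first block is then solvable, so $\mathcal T$ is triangularizable over $\mathbb C$.

It follows that every product of $n$ matrices $g-I$, $g\in\mathcal S$, is zero. Let $W_k\subseteq\mathbb R^n$ be spanned by the ranges of all products of $k$ such matrices. Then $\mathbb R^n=W_0\supseteq\dots\supseteq W_n=0$ and $(g-I)W_k\subseteq W_{k+1}$. A basis adapted to this chain has the required property. $\square$

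**Lemma 6.** *Let $r\ge2$. If $\nu=\infty$, or if (9) holds, then $F$ is triangular.*

**Proof.** In both cases, by Lemmas 2 and 4, all brackets vanish, $M_ia_q=0$ for all $i$, and every $t_{ij}$ is a constant multiple of $a_q$.

Fix $x_0\in D$. Multiplying $F$ by a constant invertible matrix does not change the $\Gamma_k$, so we may assume $J(x_0)=I$. Let $\mathcal M$ be the span of the matrices $J(y)-I$, $y\in D$, and let $\mathcal A=I+\mathcal M$. All derivatives of $J$ of positive order lie in $\mathcal M$. By analyticity, the matrices $M_i(x_0,v)$ span $\mathcal M$. We verify the hypotheses of Lemma 5 for $\mathcal S=J(D)$.

*Step 1: the inverse map.* Work at $x=x_0$ with $v$ small. Write

$$F(x_0+v)-F(x_0)=v+H(v),\qquad N=\mathrm dH=\sum_{i\ge1}M_i/i!.$$

Then $Na_q=0$ and $NH=\sum t_{ij}/(i!\,j!)=\theta a_q/q!$ for a constant $\theta$. If $\nu=\infty$, we take $\theta=0$. Otherwise

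$$\theta=\frac1\kappa\sum_{i=1}^{q-2}(-1)^{i-1}\binom qi=\frac{1-(-1)^q(q-1)}{\kappa}
=\begin{cases}\varepsilon,&q\text{ even},\\[2pt] \dfrac{q+1}{q-1}\,\varepsilon,&q\text{ odd}.\end{cases}$$

Since the weights are positive, the Cauchy–Schwarz inequality gives

$$\mu_{q-1}\ge\frac{\mu_{q-2}^2}{\mu_{q-3}}=\frac{q-2}{(q-1)^2}.$$

Hence $\varepsilon\le(q-1)^{-2}$, and $\theta<1$ in every case.

Because all brackets vanish, Taylor expansion gives

$$H(v+\lambda H+\beta a_q)=H+\lambda\theta a_q/q!\qquad(\lambda,\beta\in\mathbb R).\tag{12}$$

Therefore, near $v=0$,

$$(\mathrm{id}+\lambda H)^{-1}=\mathrm{id}-\lambda H+\lambda^2\theta a_q/q!.\tag{13}$$

*Step 2: the Jacobians are unipotent.* If $\nu=\infty$, then (12) gives

$$(\mathrm{id}+H)\circ(\mathrm{id}+\lambda H)=\mathrm{id}+(\lambda+1)H.$$

By Lemma 2(d), $\det J=1$, so $\det(I+\lambda N)=\det(I+(\lambda+1)N)$. A periodic polynomial in $\lambda$ is constant, so $\det(I+\lambda N)=1$.

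If (9) holds, then by Lemma 4 and (13), $\mathrm{id}+\lambda H$ is a polynomial map with a polynomial inverse. Its Jacobian determinant is constant, and again $\det(I+\lambda N)=1$ for all $\lambda$.

Thus $N$ is nilpotent. By analytic continuation every $J(y)$ is unipotent, and so the matrices of $\mathcal M$ have trace zero.

*Step 3: invariance of $\mathcal A$.* Now let $x\in D$ be arbitrary. The matrix $\mathrm dt_{i,j+1}$ is a multiple of $M_{q-1}$. By (5), $J(x)M_iM_j$ is therefore a linear combination of derivatives of $J$, and belongs to $\mathcal M$ for all $i,j\ge1$. For $y=x+v$ near $x$ we obtain

$$J(y)J(x)^{-1}J(y)=J(x)\Big(I+\sum_{i\ge1}M_i/i!\Big)^2\in\mathcal A.\tag{14}$$

By analytic continuation, the left side lies in $\mathcal A$ for all $x,y\in D$. Taking $y=x_0$ gives $J(x)^{-1}\in\mathcal A$.

By (13) with $\lambda=1$, the matrices $J(x)^{-1}$ include

$$I-\sum_{i\ge1}\frac{M_i(x_0,v)}{i!}+\theta\,\frac{M_{q-1}(x_0,v)}{(q-1)!}$$

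for all small $v$. Since $\theta\ne1$, separating homogeneous parts shows that the matrices $J(x)^{-1}-I$ span $\mathcal M$. So $\mathcal A$ is the affine hull of the matrices $J(x)^{-1}$, and (14) gives $J(y)\mathcal AJ(y)\subseteq\mathcal A$. Lemma 5 now applies. $\square$

The last lemma shows that Lemma 2(c) is sharp. The Jacobian of the extremal map is constant on each hyperplane of a one-parameter family, as in the classical construction of simple waves.

**Lemma 7.** *For $1\le k\le n$ there is a regular nontriangular system in $n$ unknowns with $\nu=k+2$.*

**Proof.** For $k=1$, take $(e^{x_1},x_2,\dots,x_n)$. It has $t_{12}\not\equiv0$ and nonconstant Jacobian determinant.

For $k\ge2$, identify $\mathbb R^k$ with the polynomials in $z$ of degree less than $k$. For $s\in\mathbb R$, define the rank-one operator

$$B_sy=y(s)\,(z-s)^{k-1}.$$

Let $K(s)$ be the solution of $dK/ds=KB_s$, $K(0)=I$, which is analytic and invertible. Every polynomial $x$ near the polynomial $z$ has a simple zero $s=s(x)$ near $0$, depending analytically on $x$. On a small ball about $z$, put

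$$F_k(x)=K(s(x))\,x.\tag{15}$$

Since $B_{s(x)}x=0$, the Jacobian of $F_k$ is $K(s(x))$. Hence $F_k$ is regular, and

$$M_1=s'B_s,\qquad s'=-\frac{v(s)}{(dx/dz)(s)},\qquad a_2=s'\,v(s)\,(z-s)^{k-1}.$$

We claim that, for $2\le j\le k+1$,

$$a_j=(-1)^j\frac{(k-1)!}{(k+1-j)!}\,(s')^{j-1}v(s)\,(z-s)^{k+1-j}+\text{higher powers of }(z-s).$$

This holds for $j=2$. If it holds for some $j\le k$, then the polynomial $a_j$ vanishes at $z=s$, so $t_{1j}=s'B_sa_j=0$. By (4), $a_{j+1}=a_j'$, which gives the claim for $j+1$.

Thus $t_{1j}=0$ for $j\le k$, whereas $t_{1,k+1}\ne0$ whenever $v(s)\ne0$. By Lemma 2(b), $\nu=k+2$.

If $F_k$ were triangular, all the matrices $M_1=J^{-1}J'$ would be strictly triangular in one basis. The same would hold for all $B_s$ with $s$ near $0$. This is impossible, because

$$\operatorname{tr}(B_sB_t)=(-1)^{k-1}(s-t)^{2k-2}.$$

Appending the identity map in $n-k$ further unknowns changes neither $\nu$ nor this argument. $\square$

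We can now state the main results.

**Theorem 2.** *Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ be regular, and let the rule in (1) have positive weights and degree of exactness $r\ge2$.*

(i) *Either $\nu(F)\le n+2$, or $\nu(F)=\infty$ and $F$ is triangular.*

(ii) *If (9) does not hold, then $p(F)=\min\{\nu(F),\,r+2\}$.*

(iii) *If (9) holds, then $p(F)=\infty$. In this case $F$ extends to a triangular polynomial bijection of $\mathbb R^n$ of degree at most $r+2$, and $G_b(x)=F^{-1}(b)$ for all $x,b\in\mathbb R^n$.*

**Proof.** Part (i) follows from Lemmas 2(c) and 6, and part (ii) from Lemmas 1, 2(b) and 3.

Assume (9). By Lemmas 4 and 6, $F$ is polynomial of degree at most $r+2$, and $PJQ$ is unit lower triangular on $D$, hence on $\mathbb R^n$. So $F$ is bijective. Both $J$ and the averaged matrix in (1) have the constant determinant $1/\det(PQ)$. Therefore $G_{F(\alpha)}(x)-\alpha$ is a polynomial in $(x,\alpha)$. It vanishes on an open set because $R=0$, and so it vanishes everywhere. $\square$

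**Theorem 3.** *Fix a rule with positive weights and degree of exactness $r\ge2$, and consider regular systems in $n$ unknowns.*

(i) *The persistent orders of the nontriangular systems are exactly*
$$3,\ 4,\ \dots,\ \min\{n,r\}+2.$$

(ii) *For $n\ge2$, the persistent orders of all systems are exactly these values together with $r+2$ and $\infty$.*

(iii) *If $p(F)\ge4$, then $\det J$ is constant. If in addition $J$ is symmetric positive definite on $D$, then $F$ is affine.*

**Proof.** (i) If $F$ is not triangular, Theorem 2 gives $\nu\le n+2$ and $p(F)=\min\{\nu,r+2\}$. By Lemma 7, every value $3\le\nu\le n+2$ occurs.

(ii) By Theorem 2, no other values are possible. The map $(x_1,x_2+x_1^j,x_3,\dots,x_n)$ has $\nu=\infty$. Its persistent order is $r+2$ for $j=r+2$, and $\infty$ for $j=2$.

(iii) By Theorem 2, $\nu\ge4$, so Lemma 2(d) applies. If $J$ is symmetric, then $\langle F''(\cdot,\cdot),\cdot\rangle$ is a symmetric trilinear form. Since $t_{12}=0$,

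$$0=\langle F''(v,a_2),v\rangle=\langle F''(v,v),a_2\rangle=\langle Ja_2,a_2\rangle.$$

Positive definiteness gives $a_2=0$. $\square$

The hypothesis $r\ge2$ cannot be dropped. For $r=1$, formula (8) reads $6R_3=(1-3\mu_2)a_3-\frac32t_{12}$. For $f(x)=x^c$ on $x>0$,

$$a_3=(c-1)(c-2)\frac{v^3}{x^2},\qquad t_{12}=(c-1)^2\frac{v^3}{x^2}.$$

Hence the midpoint rule has persistent order at least four on $x^{4/5}$, and so does the trapezoidal rule on $x^{5/4}$. These functions are not triangular, and both exceed the bound $n+2=3$.

## 3. Examples

We keep the names used in [4] for Newton's method (CN), the midpoint method (MN, $r=1$), the method with weights $\frac14,\frac34$ and knots $0,\frac23$ (M1, $r=2$), the two-point Gauss method (M2, $r=3$) and Simpson's method (NS, $r=3$). We add the three-point Gauss method (G3, $r=5$). Consider the following systems.

(a) $F(x)=(e^{x_1},\ x_2)$.

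(b) $F(x)=(x_1\cos(x_2/x_1),\ x_1\sin(x_2/x_1))$, for $x_1>0$.

(c) The map $F_3$ of (15), in three unknowns.

(d) $F(x)=(x_1,\ x_2+x_1^5)$.

(e) $F(x)=\big(x_1,\ x_2+\tfrac12x_1^2,\ x_3+\tfrac16x_1^3,\ x_4+\tfrac12x_1^2x_2-x_1x_3+\tfrac34x_1^4\big)$.

The entries of Table 1 are exact. They follow from (7) for CN, from (8) for MN, and from Theorem 2 for the other methods.

**Table 1.** Persistent orders.

| System | $\nu$ | CN | MN | M1 | M2, NS | G3 |
|---|---|---|---|---|---|---|
| (a) | 3 | 2 | 3 | 3 | 3 | 3 |
| (b) | 4 | 2 | 3 | 4 | 4 | 4 |
| (c) | 5 | 2 | 3 | 4 | 5 | 5 |
| (d) | $\infty$ | 2 | 3 | 4 | 5 | $\infty$ |
| (e) | 4 | 2 | 3 | $\infty$ | 4 | 4 |

System (b) converts a radius and an arc length into Cartesian coordinates. It is the map $F_2$ in the basis $(z,-1)$, as follows from $K(s)=e^{s(B_0-\partial_z)}e^{s\partial_z}$. At $x=(1,0)$ one finds $a_2=(-v_2^2,0)$, $t_{12}=0$ and $t_{13}=(v_2^4,0)$. For any rule with $r\ge3$, the step from this point towards the solution $x+v$ therefore has error $(v_2^4/12,\,0)+O(\|v\|^5)$.

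In (e), $t_{12}=0$, $t_{13}=(0,0,0,-v_1^4)$ and $a_4=(0,0,0,18v_1^4)$. For M1 we have $\varepsilon=1/9$ and $\kappa=-18$, so (9) holds and one step solves the system. The rules of M2, NS and G3 integrate this Jacobian exactly along every segment, yet they have order only four. A more accurate rule can thus lower the order.

Finally, consider the efficiency index $p^{1/e}$, where $e$ counts scalar evaluations per step. In the situations compared in [4], Newton's method has the best index for $n\ge2$. On a nonaffine system with $\nu\ge4$ the comparison of persistent orders is reversed, because CN has order two, M1 has order at least four, and

$$4^{1/(2n^2+n)}>2^{1/(n^2+n)}.$$

This comparison is internal to the family (1). Jarratt's scheme [15] reaches order four with the same number of evaluations.

## 4. Conclusions

For regular systems and positive rules with $r\ge2$, the persistent order is determined by the invariant $\nu$ and the single identity (9). In two or more unknowns, orders above three can hold for every right-hand side even though $F''$ never vanishes. They require a constant Jacobian determinant. Orders above $\min\{n,r\}+2$ require a triangular system, and this threshold is attained in every dimension. Orders above $r+2$ force termination in one step.

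Rules with $r=1$ behave differently. Formula (8) decides when their persistent order exceeds three, but we have not determined which higher orders they can have.
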